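# Variance-Dependent Regret without the Variance of Optimal Actions: Adaptivity versus Computational Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2023) showed that a linear contextual bandit algorithm can be both computationally efficient and adaptive to unknown noise variances. Their regret bound is $\tilde O(d\sqrt{\Lambda}+d)$, where $d$ is the dimension and $\Lambda$ is the total variance over $K$ rounds. Unlike classical multi-armed bounds, it charges for the noise of optimal actions. We ask whether $\Lambda$ can be replaced by $\Lambda_{\rm sub}$, the total variance over the rounds in which a suboptimal action is played.

We prove that no polynomial-time algorithm achieves this, assuming the standard polynomial hardness of Learning with Errors (LWE). For every constant $\eta>0$, we construct instances with two actions, i.i.d. contexts and $\Lambda_{\rm sub}=0$ on which every such algorithm has regret at least $d^{1/2-\eta}\sqrt K$. This is nearly the worst-case rate for two actions.

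Furthermore, the obstruction is purely computational. We give an exponential-time algorithm that needs no variance information and has regret $\tilde O(d\sqrt{\Lambda_{\rm sub}}+d\sqrt{\log N})$ with $N$ actions per round. With known variances, such a bound is attainable efficiently. For the refined bound, one can therefore have adaptivity or efficiency, but not both.

## 1 Introduction

Variance-dependent regret bounds have a long history in multi-armed bandits. The regret of UCB-V (Audibert et al., 2009) is $O\big(\sum_{a:\Delta_a>0}(\sigma_a^2/\Delta_a+1)\log K\big)$, where $\Delta_a$ and $\sigma_a^2$ are the gap and the variance of arm $a$. The variance of the optimal arm does not appear. This matters whenever the most rewarding action is also the most volatile.

For linear contextual bandits, the first algorithms whose regret scales with the total variance $\Lambda=\sum_{k=1}^K\sigma_k^2$ fell into two groups. Some were efficient but had to be told the variances (Zhou et al., 2021; Zhou and Gu, 2022). The others needed no such information but ran in exponential time (Zhang et al., 2021; Kim et al., 2021). The algorithm SAVE of Zhao et al. (2023) removed this division by attaining $\tilde O(d\sqrt\Lambda+d)$ efficiently with unknown variances.

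This bound cannot be improved as a function of $d$ and $\Lambda$ (He and Gu, 2025). However, $\Lambda$ includes the rounds in which the learner acts optimally, so it can be of order $K$ even if every suboptimal action is noiseless. This leads to the following question:

> *Can an efficient algorithm for linear bandits with unknown variances pay only for the variance of the suboptimal actions that it plays?*

### 1.1 Our Contributions

We answer the question negatively under LWE, and show that the answer becomes positive if either requirement is dropped. Table 1 summarizes the results.

**Table 1.** Regret with polynomially many actions per round. Logarithmic factors are omitted. The last row assumes LWE.

| Algorithm | Regret | Efficient | Variances |
|---|---|---|---|
| Weighted OFUL+ (Zhou and Gu, 2022) | $d\sqrt\Lambda+d$ | Yes | Known |
| VOFUL2 (Kim et al., 2021) | $d^{1.5}\sqrt\Lambda+d^2$ | No | Unknown |
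| SAVE (Zhao et al., 2023) | $d\sqrt\Lambda+d$ | Yes | Unknown |
| Weighted regression (Proposition 3.3) | $d\sqrt{\Lambda_{\rm sub}}+d$ | Yes | Known |
| **GAVE (Theorem 3.1)** | $d\sqrt{\Lambda_{\rm sub}}+d$ | No | Unknown |
| **Lower bound (Theorem 2.4)** | $d^{1/2-\eta}\sqrt K$ with $\Lambda_{\rm sub}=0$ | Yes | Unknown |

The proofs rest on three techniques.

- We turn an LWE sample, which is an approximate equation modulo $q$, into a one-sided randomized test of an exact equation over the integers.
- We encode the outcome of this test in whether a reward is noisy. The mean reward remains exactly linear, and the noise is exactly centered given the context.
- For the upper bound, we choose regression weights by aggregating experts that predict which rounds are suboptimal. Rounds with a large gap need only a short description, while rounds that need a long description contribute little regret. The two effects cancel.

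### 1.2 Related Work

**Heteroscedastic linear bandits.** The model goes back to Kirschner and Krause (2018). After SAVE, Jun and Kim (2024) gave an efficient optimistic algorithm whose analysis covers variances that are not fixed in advance. Jia et al. (2024) and He and Gu (2025) proved information-theoretic lower bounds in terms of total variance. Zhao et al. (2026) went below the total-variance rate for simple regret with a fixed action set. To our knowledge, no earlier work shows that unknown variances create a computational barrier in linear bandits.

**Hardness of learning with noise.** Diakonikolas et al. (2025) and Compton and Schramm (2026) gave statistical query lower bounds for regression in which an unknown subset of the labels is noiseless. There the noise is independent of the covariates, and the gaps in sample size are polynomial. Larger gaps are known for list-decodable regression (Diakonikolas et al., 2021), where outliers need not follow the linear model.

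The closest reduction to ours is that of Diakonikolas et al. (2022), from subexponential LWE to learning halfspaces with Massart noise; see also Tiegel (2023). We share with these papers and with Klivans and Sherstov (2009) the idea of linearizing a lattice problem by polynomial features. Our change of modulus is a form of modulus switching (see Brakerski et al., 2013).

**Weighted regression and experts.** Weights inversely proportional to the elliptical norm were used by He et al. (2022) against corruption. Our aggregation rule combines the Prod update (Cesa-Bianchi et al., 2007) with sleeping experts (Blum and Mansour, 2007). Experts that correct a shared ridge estimator by a short sequence of repairs are due to Jin (2026), who used them to select actions under unit-variance noise. We use them to select weights, and add gradient steps as in Cesa-Bianchi et al. (1996).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf x\|_{\Sigma}=\sqrt{\mathbf x^\top\Sigma\mathbf x}$. The distance from $x$ to the nearest integer is $\|x\|_{\mathbb T}$, and $[x]_{[-1,1]}$ is $x$ clipped to $[-1,1]$. The notation $\tilde O$ hides polynomial factors in $\log(dK/\delta)$.

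## 2 A Computational Lower Bound for Heteroscedastic Linear Bandits

### 2.1 Problem Setup

There is an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. In round $k\in[K]$ the environment presents a set $\mathcal D_k$ of at most $N$ vectors in the unit ball, possibly depending on the past. We take $K,N\ge2$. The learner selects $\mathbf a_k\in\mathcal D_k$ and observes
$$r_k=\langle\mathbf a_k,\theta^*\rangle+\epsilon_k\in[-1,1].$$
Let $\mathcal F_k$ contain everything up to and including the choice of $\mathbf a_k$, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. We assume $\mathbb E_k\epsilon_k=0$ and put $\sigma_k^2=\mathbb E_k\epsilon_k^2$. In particular, the variance may depend on the action.

Let $\mathbf a_k^*$ be an optimal action in $\mathcal D_k$, and let $\mathrm{gap}_k=\langle\mathbf a_k^*-\mathbf a_k,\theta^*\rangle$. Define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}_k,\qquad \Lambda_{\rm sub}=\sum_{k=1}^K\sigma_k^2\,\mathbf 1\{\mathrm{gap}_k>0\}.$$
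A randomized algorithm is *efficient* if, on rational inputs, it runs in time polynomial in $d$, $K$, $N$ and the bit length. Unless stated otherwise, it receives no variance information.

**Assumption 2.1 (LWE).** There are polynomially bounded, polynomial-time computable integers $B=B(n)\ge1$ and $q=q(n)\ge2^{11}n^2B^2$, and efficiently samplable distributions $\chi=\chi_n$ on $\{-B,\dots,B\}$, such that no randomized polynomial-time algorithm distinguishes the following two sources of independent samples with non-negligible advantage.

- *LWE samples:* a secret $\mathbf s\sim\chi^n$ is drawn once. Each sample is $(\mathbf u,\ \langle\mathbf u,\mathbf s\rangle+e\bmod q)$, with $\mathbf u$ uniform on $\{0,\dots,q-1\}^n$ and $e\sim\chi$.
- *Uniform samples:* each sample $(\mathbf u,b)$ is uniform on $\{0,\dots,q-1\}^{n+1}$.

This is decisional LWE with polynomial modulus. For example, let $\chi$ be a rounded Gaussian of width $3\sqrt n$ truncated at $B=n$, and let $q$ be a prime in $[2^{11}n^4,2^{12}n^4]$. The assumption then follows from the worst-case quantum hardness of approximating the shortest vector length of a lattice within polynomial factors (Regev, 2009; Applebaum et al., 2009).

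### 2.2 Technical Challenges

We use decision sets $\{\mathbf 0,\mathbf x\}$. For a hidden set of contexts, $\mathbf x$ always pays $-\Delta$. For the others, it sometimes pays $-\Delta$ and sometimes pays a noisy reward, and its mean is positive. The learner must recognize the hidden set.

The first difficulty is that the noise must be truly centered given the context. Any context that always pays $-\Delta$ has mean $-\Delta$, so all such contexts must lie in one hyperplane of the feature space. An LWE sample only tests whether an inner product is close to a given value modulo $q$, and this holds on many parallel hyperplanes. We need a test that always passes on one hyperplane and fails with noticeable probability everywhere else.

The second difficulty is that the reduction does not know the secret, so it cannot compute the mean rewards. We carry the means in a bias that is too small to detect. We then use many independent secrets, so that the total regret is still nearly $\sqrt{dK}$.

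### 2.3 An Exact Zero Test from LWE Samples

Set
$$P=32nB,\qquad W=nBq,\qquad \alpha=\frac1{2W+1},$$
and let $\mathcal P$ be the set of primes in $(P,2P]$. For $p\in\mathcal P$ and $h\in[p-1]$, sort the integers $v\in\{0,\dots,q-1\}$ by the key $hv\bmod p$, breaking ties by size. Let $\psi_{p,h}(u)$ be the integer in position $u$, counting from zero. Thus $\psi_{p,h}$ is a permutation.

Given a sample $(\mathbf u,b)$, the procedure **Test** draws $p$ uniformly from $\mathcal P$, $h$ uniformly from $[p-1]$, and $w$ uniformly from $\{-W,\dots,W\}$. It outputs $(\mathbf v,w,y)$, where
$$v_i=\psi_{p,h}(u_i)\quad(i\in[n]),\qquad y=\mathbf 1\Big\{\Big\|\frac bq-\frac{hw}p\Big\|_{\mathbb T}>\frac18\Big\}.$$
It runs in polynomial time and does not use the secret.

**Theorem 2.2.** Let $n$ be sufficiently large, and fix $\mathbf s\in\{-B,\dots,B\}^n$. Define
$$t=\langle\mathbf v,\mathbf s\rangle-w\in\mathbb Z,\qquad F=\mathbf 1\{\|ht/p\|_{\mathbb T}\ge1/4\}.$$

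1. For either kind of sample, $(\mathbf v,w)$ is uniform on its range, $|t|\le2W$, and $\mathbb P(t=0)=\alpha$. Moreover, $\mathbb P(F=1\mid\mathbf v,w)=f(t)$ for a polynomial-time computable function $f$ with $f(t)\ge1/4$ for $0<|t|\le2W$.
2. For an LWE sample with secret $\mathbf s$, $t=0$ implies $y=0$, and $F=1$ implies $y=1$.
3. For a uniform sample, $\mathbb P(y=0\mid\mathbf v,w)\le1/3$.

The test works because the modulus $p$ is hidden. Zero is the only value of $t$ that is divisible by most of the possible moduli.

### 2.4 The Hard Instance

Fix a large integer $C$. Given $d$ and $K\ge d^2$, set
$$n=\lfloor d^{1/C}\rfloor,\qquad d_0=(n+1)^2+1,\qquad m=\lfloor d/d_0\rfloor.$$
Let $\Delta$ be the largest power of two not exceeding $\sqrt{m/K}/(3W^3)$. Split the coordinates into $m$ blocks of size $d_0$, and set any remaining coordinates to zero.

**Parameter.** Draw independent secrets $\mathbf s_1,\dots,\mathbf s_m\sim\chi^n$, and put $\bar{\mathbf s}_j=(\mathbf s_j,1)$. Block $j$ of $\theta^*$ is
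$$3W^2\Delta\cdot(2\,\bar{\mathbf s}_j\otimes\bar{\mathbf s}_j,\ -1).$$

**Contexts.** Independently in each round, draw $j$ uniformly from $[m]$ and apply Test to a fresh LWE sample with secret $\mathbf s_j$. Put $\mathbf z=(\mathbf v,-w)$. Let $\mathbf x$ equal $(\mathbf z\otimes\mathbf z,1)/(3W^2)$ on block $j$ and zero elsewhere. The decision set is $\{\mathbf 0,\mathbf x\}$.

**Rewards.** Define $t$ and $F$ using $\mathbf s_j$. Draw a sign $\zeta\in\{-1,1\}$ with conditional mean
$$\nu=4\Delta t^2F/f(t),$$
where $\nu=0$ if $t=0$. Action $\mathbf 0$ pays $0$, and action $\mathbf x$ pays $-\Delta+y\zeta/2$.

**Lemma 2.3.** For large $d$ and every choice of secrets, this is an instance of the model in Section 2.1, and $|\nu|\le22\sqrt{m/K}/W$. In every round the suboptimal action is noiseless and has gap at least $\Delta$. In particular, $\Lambda_{\rm sub}=0$ for every learner.

### 2.5 Regret Lower Bounds

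**Theorem 2.4.** Suppose Assumption 2.1 holds. Fix $\eta\in(0,1/2)$ and an integer $c\ge2$. There is a constant $C$ such that every efficient algorithm, run on the instance of Section 2.4, satisfies
$$\min_{d^2\le K\le d^c}\ \mathbb P\Big(\mathrm{Regret}(K)\ge d^{1/2-\eta}\sqrt K\Big)\longrightarrow1\qquad\text{as }d\to\infty.$$
The probability is over the secrets and the interaction.

**Corollary 2.5.** Suppose Assumption 2.1 holds, and fix $c_0>0$ and $\eta\in(0,1/2)$. No efficient algorithm guarantees
$$\mathrm{Regret}(K)\le d^{c_0}(1+\Lambda_{\rm sub})^{c_0}K^{1/2-\eta}$$
with probability at least $1/2$ for all large $d$, all $K$ and all two-action instances.

**Remark 2.6.** Since $\Lambda\le K$, an efficient algorithm cannot even lower the exponent $1/2$ on the variance of optimal actions, whatever polynomial price it pays in $d$ and $\Lambda_{\rm sub}$. Theorem 2.4 is tight up to $d^\eta$ and logarithmic factors, because SupLinUCB is efficient and has regret $\tilde O(\sqrt{dK})$ with two actions and i.i.d. contexts (Chu et al., 2011).

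**Remark 2.7.** The context distribution does not depend on the secrets, so it may be given to the learner. The proof also applies unchanged if both rewards are revealed after every round.

## 3 Variance-Adaptive Learning without a Computational Constraint

We now show that the refined bound is statistically attainable. Put
$$L=\lceil\log_2K\rceil,\qquad \mathcal L=\{1,2^{-1},\dots,2^{-L}\},\qquad \iota=L+4+\log(1/\delta),$$
$$\beta=45\iota,\qquad \bar d=3d\log(1+K),\qquad \Gamma=\log(2NK).$$

### 3.1 The Proposed Algorithm

**Algorithm 1: Gated Adaptive Variance-aware Exploration (GAVE)**

Initialize $\Sigma_1=I$ and $\mathbf b_1=\mathbf 0$. For $k=1,\dots,K$:

1. Select $\mathbf a_k\in\arg\max_{\mathbf a\in\mathcal D_k}\ \langle\mathbf a,\Sigma_k^{-1}\mathbf b_k\rangle+2\beta\|\mathbf a\|_{\Sigma_k^{-1}}$, and put $\rho_k=\|\mathbf a_k\|_{\Sigma_k^{-1}}$.
2. Query the experts, compute the gate values $g_{k,\lambda}\in[0,1]$ for $\lambda\in\mathcal L$, and set $\lambda_k=\max_{\lambda\in\mathcal L}\lambda g_{k,\lambda}$.
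3. Observe $r_k$, update the experts and gates, and set
$$\Sigma_{k+1}=\Sigma_k+\frac{\lambda_k}{\rho_k}\mathbf a_k\mathbf a_k^\top,\qquad \mathbf b_{k+1}=\mathbf b_k+\frac{\lambda_k}{\rho_k}r_k\mathbf a_k.$$

If $\mathbf a_k=\mathbf 0$, then $\lambda_k=0$, all experts are asleep, and nothing is updated.

**Rival actions.** The *rivals* in round $k$ are the actions $\mathbf a\in\mathcal D_k$ with $\|\mathbf a\|_{\Sigma_k^{-1}}\le3\rho_k$. They include $\mathbf a_k$. List the vectors $(\mathbf a-\mathbf a_k)/(4\rho_k)$ over all rivals as $\mathbf z_{k,1},\dots,\mathbf z_{k,N}$, with repetitions if necessary. Then $\|\mathbf z_{k,i}\|_{\Sigma_k^{-1}}\le1$. The doubled bonus in Step 1 will ensure that $\mathbf a_k^*$ is a rival.

**Experts.** An expert $E$ consists of a margin $\gamma\in\mathcal L$ and an advice string of length $K$. Each symbol of the string is either blank or belongs to $\{+,-\}\times[N]$. Let $|E|$ be the number of nonblank symbols. We use the prior probability
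$$\pi(E)=\frac{(2NK)^{-|E|}}{(L+1)(1+1/K)^K}.$$
The expert holds an offset $\mathbf c$, initially zero, and its current estimate is $\vartheta=\Sigma_k^{-1}(\mathbf b_k+\mathbf c)$. In round $k$ it reads its $k$-th symbol.

- On a blank, it is awake if and only if $\max_i\langle\mathbf z_{k,i},\vartheta\rangle>\gamma$.
- On $(+,i)$, it adds $\gamma\mathbf z_{k,i}$ to $\mathbf c$ and is awake.
- On $(-,i)$, it subtracts $\gamma\mathbf z_{k,i}$ from $\mathbf c$ and is asleep.

An awake expert then predicts $\hat r=\langle\mathbf a_k,\vartheta\rangle$ using its current offset. Once $r_k$ is observed, it incurs the loss
$$\ell_k(E)=\big(r_k-[\hat r]_{[-1,1]}\big)^2\in[0,4]$$
and adds $(\gamma^2/\Gamma)(r_k-\hat r)\mathbf a_k$ to $\mathbf c$. Let $\Psi(E)$ be the set of rounds in which $E$ is awake.

**Gates.** Gate $\lambda$ tries to admit the rounds whose variance is below $\tau_{k,\lambda}=\rho_k/(\lambda\bar d)$. It keeps its own weights: $\omega(E)$ for each expert, initially $\pi(E)$, and one more weight $\omega_0$, initially $1$. Let $\Omega$ be the total weight of the awake experts, and let $\bar\ell_{k,\lambda}$ be their weighted average loss.

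If $\tau_{k,\lambda}>4$, the gate outputs $g_{k,\lambda}=1$ and keeps its weights. Otherwise it outputs $g_{k,\lambda}=\Omega/(\Omega+\omega_0)$ and, after observing $r_k$, updates
$$\omega_0\leftarrow\omega_0\Big(1+\tfrac18g_{k,\lambda}(\bar\ell_{k,\lambda}-\tau_{k,\lambda})\Big),$$
$$\omega(E)\leftarrow\omega(E)\Big(1+\tfrac18(1-g_{k,\lambda})(\tau_{k,\lambda}-\ell_k(E))\Big)\quad\text{for each awake }E.$$

**Computational complexity.** There are $(L+1)(2N+1)^K$ experts. They are used only to compute the scalar $\lambda_k$, and the rest of a round takes $O(Nd^2)$ arithmetic operations.

### 3.2 Regret Bounds

**Theorem 3.1.** For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le8+9\beta\bar d\Big(46\sqrt{\Lambda_{\rm sub}}+6(L+1)\beta\sqrt\Gamma\Big)=\tilde O\Big(d\sqrt{\Lambda_{\rm sub}}+d\sqrt{\log N}\Big).$$

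**Remark 3.2.** For polynomial $N$, this is the bound of SAVE with $\Lambda_{\rm sub}$ in place of $\Lambda$. On the instances of Theorem 2.4 it equals $\tilde O(d)$.

Describing the suboptimal rounds through $\theta^*$ would take about $d$ bits and lead to an additive term $d^{3/2}$. The experts avoid this cost. Rounds with $\mathrm{gap}_k\approx\gamma\rho_k$ need about $\gamma^{-2}$ advice symbols. This inflates the bound on $\sum\rho_k$ by $1/\gamma$, which the factor $\gamma$ in the gap cancels.

For comparison we record the known-variance case. It is essentially the argument of Zhou and Gu (2022) restricted to suboptimal rounds, and we claim no novelty for it.

**Proposition 3.3.** Suppose $\sigma_k$ is revealed together with $r_k$. Drop the experts and gates, and use $\lambda_k=\min\{1,\rho_k/(\bar d\sigma_k^2)\}$ when $\mathbf a_k\neq\mathbf 0$. The resulting algorithm takes $O(Nd^2)$ operations per round, and with probability at least $1-\delta$,
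$$\mathrm{Regret}(K)\le3\beta\bar d\big(1+\sqrt{\Lambda_{\rm sub}}\big).$$

## 4 Conclusion and Future Work

The variance of optimal actions can be removed from the bandit bound of Zhao et al. (2023) by a learner that knows the variances, or by one with unlimited computation. Under LWE, a learner with neither resource cannot remove it, even with two actions and a known context distribution.

We do not know whether the factor $\sqrt{\log N}$ in Theorem 3.1 is necessary for exponentially large action sets. Our reduction also does not cover linear mixture MDPs, where the variances are known functions of the unknown parameter.

## Appendix A. Proof of Theorem 2.2

**Part 1.** Each $\psi_{p,h}$ is a permutation and $\mathbf u$ is uniform. Hence $(\mathbf v,w)$ is uniform and independent of $(p,h)$. Since $|\langle\mathbf v,\mathbf s\rangle|\le W$, we have $|t|\le2W$, and exactly one value of $w$ gives $t=0$.

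By independence, $\mathbb P(F=1\mid\mathbf v,w)$ depends only on $t$, and it can be computed by enumerating $(p,h)$. Let $t\ne0$. At most $\log(2W)/\log P=O(1)$ primes in $\mathcal P$ divide $t$, because $W$ is polynomial in $n$. By the prime number theorem $|\mathcal P|\to\infty$, so $p\nmid t$ with probability at least $1/2$ for large $n$. For such $p$, the residue $ht\bmod p$ is uniform on $[p-1]$, and at least $(p-1)/2$ of these residues lie in $[p/4,3p/4]$. Therefore $f(t)\ge1/4$.

**Part 2.** Each key is shared by between $q/p-1$ and $q/p+1$ integers. If the integer in position $u$ has key $z$, then
$$z(q/p-1)\le u<(z+1)(q/p+1).$$
Since $q\ge2P^2$, it follows that
$$\Big|\frac uq-\frac zp\Big|\le\frac1p+\frac pq\le\frac2P.$$
For an LWE sample we have, modulo $1$,
$$\Big(\frac bq-\frac{hw}p\Big)-\frac{ht}p\ \equiv\ \frac eq+\sum_{i=1}^ns_i\Big(\frac{u_i}q-\frac{hv_i\bmod p}p\Big).$$
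The right side has absolute value at most $B/q+2nB/P=B/q+1/16<1/8$. Both implications follow from the triangle inequality for $\|\cdot\|_{\mathbb T}$.

**Part 3.** Given $(\mathbf u,p,h,w)$, at most $q/4+1\le q/3$ values of $b$ give $y=0$. ∎

## Appendix B. Proofs from Section 2

### B.1 Proof of Lemma 2.3

We have $\|\mathbf z\|_2^2\le nq^2+W^2\le2W^2$, so $\|\mathbf x\|_2\le1$. Each block of $\theta^*$ has norm at most
$$3W^2\Delta(2nB^2+3)\le3W^3\Delta\le\sqrt{m/K}.$$
Thus $\|\theta^*\|_2\le m/\sqrt K\le1$. The rewards lie in $[-1,1]$ because $\Delta\le1/2$.

By Theorem 2.2(1), $|\nu|\le64\Delta W^2\le22\sqrt{m/K}/W<1$, so $\zeta$ is well defined.

Since $\langle\mathbf z,\bar{\mathbf s}_j\rangle=t$, we have $\langle\mathbf x,\theta^*\rangle=\Delta(2t^2-1)$. Theorem 2.2(2) gives $yF=F$, and hence
$$\mathbb E[-\Delta+y\zeta/2\mid j,\mathbf v,w]=-\Delta+2\Delta t^2=\langle\mathbf x,\theta^*\rangle.$$
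The rounds are independent given the secrets, so the noise is conditionally centered.

If $t=0$, then $y=0$, and $\mathbf x$ is suboptimal with deterministic reward $-\Delta$. If $t\ne0$, then $\langle\mathbf x,\theta^*\rangle\ge\Delta$, and the suboptimal action is the noiseless action $\mathbf 0$. ∎

### B.2 Proof of Theorem 2.4

Choose $C$ so that $288nW^4\le n^{C\eta}$ for all large $n$. For large $d$ we then have
$$288nW^4\le d^\eta,\qquad \alpha d\ge4n,\qquad m\ge\frac d{4n^2}.\tag{B.1}$$

Fix an efficient learner. Let $j_k,t_k,y_k$ be the variables of round $k$. Among the rounds with $j_k=j$, let $M_j$ count those in which the learner acts suboptimally, and let $Z_j$ count those with $t_k=0$. Define
$$T_j=\sum_{k:\,j_k=j}\mathbf 1\{\mathbf a_k=\mathbf 0\}(1-2y_k).$$

**Lemma B.1.** As $d\to\infty$, $\mathbb P(T_j\ge n)\to0$ uniformly over $d^2\le K\le d^c$ and $j\in[m]$.

*Proof.* Given a source of challenge samples and a triple $(d,K,j)$, simulate the interaction as follows. Draw the secrets of all blocks other than $j$, and generate their rounds as in Section 2.4. In a round of block $j$, apply Test to a fresh challenge sample and use an unbiased sign $\zeta$. Finally compute $T_j$.

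This takes polynomial time and does not use the challenge secret. The rational probabilities involved can be sampled with exponentially small error, which does not affect the argument.

*Uniform samples.* Consider a round of block $j$. Condition on the past, the learner's randomness and $(\mathbf v,w)$. This determines $\mathbf a_k$, and Theorem 2.2(3) gives
$$\mathbb E\,2^{1-2y_k}\le\tfrac13\cdot2+\tfrac23\cdot\tfrac12=1.$$
Hence $\mathbb E\,2^{T_j}\le1$, and $\mathbb P(T_j\ge n)\le2^{-n}$.

*LWE samples.* Condition on all secrets, with the challenge secret as $\mathbf s_j$. The true instance and the simulation differ only in the law of $\zeta$ in rounds of block $j$. The KL divergence of a sign with mean $\nu$ from an unbiased sign is at most $\nu^2$. By Lemma 2.3, the divergence over all $K$ rounds is at most
$$\frac Km\cdot\frac{22^2\,m}{KW^2}=\frac{22^2}{W^2}.$$
By Pinsker's inequality, the probability of $\{T_j\ge n\}$ differs by at most $16/W$ between the two experiments.

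*The distinguisher.* On input $n$, run the simulation for every triple with $\lfloor d^{1/C}\rfloor=n$, $d^2\le K\le d^c$ and $j\in[m]$. Accept if some run has $T_j\ge n$. There are polynomially many triples, so this takes polynomial time and accepts uniform samples with probability $o(1)$.

By Assumption 2.1, it also accepts LWE samples with probability $o(1)$. This acceptance probability bounds $\mathbb P(T_j\ge n)$ in each individual simulation. Adding $16/W$ proves the lemma. ∎

*Proof of Theorem 2.4.* In the true instance, a round of block $j$ with $t_k=0$ has $y_k=0$. It contributes $1$ to $T_j$ if the learner acts optimally, and $0$ otherwise. A round with $t_k\ne0$ contributes $0$ if the learner acts optimally, and at least $-1$ otherwise. Therefore
$$T_j\ge Z_j-M_j.$$

The variable $Z_j$ is binomial with mean $\mu=\alpha K/m\ge\alpha d\ge4n$. Chebyshev's inequality gives $\mathbb P(Z_j<\mu/2)\le4/\mu\le1/n$. If $Z_j\ge\mu/2$ and $M_j\le\mu/4$, then $T_j\ge n$. By Lemma B.1, $\mathbb P(M_j\le\mu/4)=o(1)$ uniformly in $K$ and $j$.

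By Markov's inequality, with probability $1-o(1)$ at least half of the blocks have $M_j>\mu/4$. On this event,
$$\mathrm{Regret}(K)\ge\Delta\cdot\frac m2\cdot\frac\mu4=\frac{\Delta\alpha K}8\ge\frac{\sqrt{mK}}{144W^4}\ge\frac{\sqrt{dK}}{288nW^4}\ge d^{1/2-\eta}\sqrt K.$$
The first inequality uses Lemma 2.3. The second uses $\Delta\ge\sqrt{m/K}/(6W^3)$ and $\alpha\ge1/(3W)$. The last two use (B.1). ∎

### B.3 Proof of Corollary 2.5

Take an integer $c\ge2$ with $c\eta>c_0$, and set $K=d^c$. The hard instances have $\Lambda_{\rm sub}=0$, so the proposed bound is less than $\sqrt K$ for every choice of secrets. Averaging over the secrets contradicts Theorem 2.4. ∎

## Appendix C. Proofs from Section 3

Throughout, $\rho_k\le1$, $\lambda_k\le1$ and $|\epsilon_k|\le2$. Rounds with $\mathbf a_k=\mathbf 0$ change nothing, and we omit them from sums involving experts or gates.

### C.1 Deterministic Bounds

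**Lemma C.1.** For any choice of $\lambda_k\in[0,1]$, we have $\sum_k\lambda_k\rho_k\le\bar d$.

*Proof.* Since $\rho_k\ge\|\mathbf a_k\|_2/\|\Sigma_k\|^{1/2}$, the matrix added in round $k$ has operator norm at most $\|\Sigma_k\|^{1/2}$. Hence $\|\Sigma_{k+1}\|^{1/2}\le\|\Sigma_k\|^{1/2}+1$, and $\log\det\Sigma_{K+1}\le2d\log(1+K)$. Also $\det\Sigma_{k+1}=(1+\lambda_k\rho_k)\det\Sigma_k$. The claim follows from $x\le\frac32\log(1+x)$ on $[0,1]$. ∎

**Lemma C.2.** For every $\lambda\in\mathcal L$ and every expert $E$, on every sample path,
$$\sum_kg_{k,\lambda}\bar\ell_{k,\lambda}\le3\sum_kg_{k,\lambda}\tau_{k,\lambda}+12,\tag{C.1}$$
$$\sum_{k\in\Psi(E)}(1-g_{k,\lambda})\tau_{k,\lambda}\le3\sum_{k\in\Psi(E)}\ell_k(E)+16\log\frac2{\pi(E)}.\tag{C.2}$$

*Proof.* A round with $\tau_{k,\lambda}>4$ contributes no more to either left side than to the corresponding right side. Consider the other rounds, and drop the subscripts.

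Every update factor lies in $[1/2,3/2]$, so the weights stay positive. Since $g\omega_0=(1-g)\Omega$, the total weight changes by
$$\tfrac18(\bar\ell-\tau)\big(g\omega_0-(1-g)\Omega\big)=0.$$
Thus no weight ever exceeds $2$.

For $|x|\le1/2$ we have $\log(1+x)\ge x-|x|/2$. Consequently, for $s\in[0,1]$ and $a,b\in[0,4]$,
$$\log\Big(1+\frac s8(a-b)\Big)\ge\frac s{16}(a-3b).$$
Summing this over the updates of $\omega_0$ gives (C.1), since $16\log2<12$. Summing it over the updates of $\omega(E)$ gives (C.2). ∎

### C.2 High-Probability Events

**Lemma C.3.** With probability at least $1-3e^{-\iota}$,
$$\sum_k\lambda_k^2\sigma_k^2\le17\iota,\qquad \sum_k\lambda_k^2\epsilon_k^2\le38\iota,\qquad \sum_{k:\,\mathrm{gap}_k>0}\epsilon_k^2\le2\Lambda_{\rm sub}+4\iota.$$
We call this event $\mathcal E_{\rm var}$.

*Proof.* Let $\lambda(k)$ attain the maximum in Step 2, and put $Z_k=\lambda_k^2\bar\ell_{k,\lambda(k)}\in[0,4]$. All predictions and weights are $\mathcal F_k$-measurable, so $\mathbb E_kZ_k\ge\lambda_k^2\sigma_k^2$. Moreover,
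$$\sum_kZ_k\le\sum_{\lambda\in\mathcal L}\lambda^2\sum_kg_{k,\lambda}\bar\ell_{k,\lambda}\le\sum_{\lambda\in\mathcal L}\Big(\frac3{\bar d}\sum_k\lambda_k\rho_k+12\lambda^2\Big)\le3L+19.$$
The second inequality uses (C.1) and $\lambda g_{k,\lambda}\le\lambda_k$, and the third uses Lemma C.1.

Lemma D.1(a) now gives $\sum_k\lambda_k^2\sigma_k^2\le6L+38+8\iota\le17\iota$. The other two claims follow from Lemma D.1(b). ∎

**Lemma C.4.** Let $\Phi_k\ge0$ satisfy $\Phi_1\le1$ and
$$\Phi_{k+1}\le\Phi_k-X_k+Y_k+2\lambda_k\epsilon_k\xi_k+\lambda_k^2\epsilon_k^2,\tag{C.3}$$
where $X_k\ge0$, $0\le Y_k\le32$, and $\xi_k$ is $\mathcal F_k$-measurable with $\xi_k^2\le\Phi_k$. On $\mathcal E_{\rm var}$, outside an event of probability at most $(L+4)e^{-\iota}$,
$$\max\Big\{\max_k\Phi_k,\ \sum_kX_k\Big\}\le2\sum_kY_k+\beta^2.$$

*Proof.* Let $\bar\Phi=\max\{1,\Phi_1,\dots,\Phi_{K+1}\}$. Inequality (C.3) implies $\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k}+6$, so $\sqrt{\bar\Phi}\le2^{L+3}$.

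For each $j=0,\dots,L+3$, apply Lemma D.1(c) to $\lambda_k\epsilon_k[2^{-j}\xi_k]_{[-1,1]}$. On $\mathcal E_{\rm var}$ and outside the stated event, all partial sums of all these sequences are at most $11\iota$.

Choose $j$ with $\sqrt{\bar\Phi}\le2^j<2\sqrt{\bar\Phi}$. The clipping is inactive for this $j$. Hence every partial sum of $2\lambda_k\epsilon_k\xi_k$ is at most
$$44\iota\sqrt{\bar\Phi}\le\bar\Phi/2+968\iota^2.$$
Put $R=1+\sum_kY_k+38\iota+968\iota^2$. Summing (C.3) gives
$$\Phi_{k+1}+\sum_{i\le k}X_i\le R+\bar\Phi/2\qquad\text{for all }k.$$
Therefore $\bar\Phi\le2R$ and $\sum_kX_k\le2R$. Finally, $2R\le2\sum_kY_k+(45\iota)^2$. ∎

### C.3 Proof of Optimism

Define $\mathbf S_k=\mathbf b_k-\Sigma_k\theta^*$. Then $\mathbf S_1=-\theta^*$ and $\mathbf S_{k+1}=\mathbf S_k+\lambda_k\epsilon_k\mathbf a_k/\rho_k$.

**Lemma C.5.** On $\mathcal E_{\rm var}$, outside an event of probability at most $(L+4)e^{-\iota}$, every round satisfies
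$$\mathrm{gap}_k+\beta\|\mathbf a_k^*\|_{\Sigma_k^{-1}}\le3\beta\rho_k.$$
In particular, $\mathbf a_k^*$ is a rival.

*Proof.* Let $\hat\theta_k=\Sigma_k^{-1}\mathbf b_k$ and $\Phi_k=\|\mathbf S_k\|^2_{\Sigma_k^{-1}}=\|\hat\theta_k-\theta^*\|^2_{\Sigma_k}$. Since $\Sigma_{k+1}\succeq\Sigma_k$, expanding the square gives (C.3) with $X_k=Y_k=0$ and $\xi_k=\langle\mathbf a_k/\rho_k,\hat\theta_k-\theta^*\rangle$. By Lemma C.4, $\|\hat\theta_k-\theta^*\|_{\Sigma_k}\le\beta$ for all $k$.

The Cauchy–Schwarz inequality and Step 1 then give
$$\langle\mathbf a_k^*,\theta^*\rangle+\beta\|\mathbf a_k^*\|_{\Sigma_k^{-1}}\le\langle\mathbf a_k^*,\hat\theta_k\rangle+2\beta\|\mathbf a_k^*\|_{\Sigma_k^{-1}}\le\langle\mathbf a_k,\hat\theta_k\rangle+2\beta\rho_k\le\langle\mathbf a_k,\theta^*\rangle+3\beta\rho_k.\qquad∎$$

### C.4 An Expert for Each Margin

Define the true margin $\gamma_k^*=\max_i\langle\mathbf z_{k,i},\theta^*\rangle\ge0$, with $\gamma_k^*=0$ if $\mathbf a_k=\mathbf 0$. Note that $\gamma_k^*>0$ implies $\mathrm{gap}_k>0$.

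For $\gamma\in\mathcal L$, define an expert $E_\gamma$ with margin $\gamma$ by choosing its advice round by round.

- If a blank would leave it asleep but $\gamma_k^*\ge2\gamma$, use $(+,i)$ with $i$ maximizing $\langle\mathbf z_{k,i},\theta^*\rangle$.
- If a blank would wake it but $\gamma_k^*=0$, use $(-,i)$ with $i$ maximizing $\langle\mathbf z_{k,i},\vartheta\rangle$.
- Otherwise use a blank.

The $k$-th symbol is $\mathcal F_k$-measurable. The resulting string is random, which is harmless because Lemma C.2 holds for all experts on every sample path. By construction,
$$\{k:\gamma_k^*\ge2\gamma\}\subseteq\Psi(E_\gamma)\subseteq\{k:\mathrm{gap}_k>0\}.\tag{C.4}$$

**Lemma C.6.** Fix $\gamma\in\mathcal L$, and put $V_\gamma=512\Lambda_{\rm sub}+32\beta^2\Gamma/\gamma^2$. On $\mathcal E_{\rm var}$, outside an event of probability at most $(L+4)e^{-\iota}$,
$$\sum_{k\in\Psi(E_\gamma)}\rho_k\le3\bar d\sqrt{V_\gamma}.$$

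*Proof.* Write $E=E_\gamma$, $\Psi=\Psi(E)$ and $\kappa=\gamma^2/\Gamma\le1$. Consider the potential
$$\|\mathbf S_k+\mathbf c\|^2_{\Sigma_k^{-1}}=\|\vartheta-\theta^*\|^2_{\Sigma_k},$$
and let $\Phi_k$ be its value at the start of round $k$.

*Effect of the advice.* A symbol $(\pm,i)$ changes the potential by
$$\pm2\gamma\langle\mathbf z_{k,i},\vartheta-\theta^*\rangle+\gamma^2\|\mathbf z_{k,i}\|^2_{\Sigma_k^{-1}}\le-\gamma^2,$$
because the choice of advice ensures $\pm\langle\mathbf z_{k,i},\vartheta-\theta^*\rangle\le-\gamma$.

*Effect of the reward.* Let $\vartheta$ now be the estimate after the advice, and put $\xi_k=\langle\mathbf a_k/\rho_k,\vartheta-\theta^*\rangle$. This is $\mathcal F_k$-measurable, and $\xi_k^2\le\Phi_k$. Let $y=r_k-\hat r$ if the expert is awake, and $y=0$ otherwise.

The vector $\mathbf S_k+\mathbf c$ increases by $(\lambda_k\epsilon_k+\kappa y\rho_k)\mathbf a_k/\rho_k$. Since $\Sigma_{k+1}\succeq\Sigma_k$, the potential increases by at most
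$$2\lambda_k\epsilon_k\xi_k+\lambda_k^2\epsilon_k^2+\big(2\kappa y\rho_k\xi_k+2\kappa\lambda_k\rho_k\epsilon_ky+\kappa^2\rho_k^2y^2\big).$$
The bracket vanishes when the expert is asleep. When it is awake, $\rho_k\xi_k=\epsilon_k-y$ and $\ell_k(E)\le y^2$, so the bracket is at most
$$\kappa\big(4|y\epsilon_k|-y^2\big)\le\kappa\big(8\epsilon_k^2-y^2/2\big)\le\kappa\big(8\epsilon_k^2-\ell_k(E)/2\big).$$

*Total cost of the expert.* We have shown that (C.3) holds with
$$X_k=\gamma^2\mathbf 1\{\text{symbol }k\text{ is nonblank}\}+\tfrac\kappa2\ell_k(E)\mathbf 1\{k\in\Psi\},\qquad Y_k=8\kappa\epsilon_k^2\mathbf 1\{k\in\Psi\}.$$
Apply Lemma C.4 and divide by $\kappa$. By (C.4) and the definition of $\mathcal E_{\rm var}$,
$$\Gamma|E|+\frac12\sum_{k\in\Psi}\ell_k(E)\le16\sum_{k\in\Psi}\epsilon_k^2+\frac{\beta^2\Gamma}{\gamma^2}\le32\Lambda_{\rm sub}+64\iota+\frac{\beta^2\Gamma}{\gamma^2}.$$
Since $\log(2/\pi(E))\le\Gamma|E|+\iota$ and $65\iota\le\beta^2$, the right side of (C.2) is at most $V_\gamma$.

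*Sum of widths.* For every $\lambda\in\mathcal L$,
$$\sum_{k\in\Psi}\rho_k=\sum_{k\in\Psi}g_{k,\lambda}\rho_k+\lambda\bar d\sum_{k\in\Psi}(1-g_{k,\lambda})\tau_{k,\lambda}\le\frac{\bar d}\lambda+\lambda\bar dV_\gamma,$$
where we used $g_{k,\lambda}\le\lambda_k/\lambda$, Lemma C.1 and (C.2).

If $\sqrt{V_\gamma}\le2^L$, choose $\lambda\in\mathcal L$ with $1/2<\lambda\sqrt{V_\gamma}\le1$ to obtain the claim. Otherwise the claim follows from $\sum_k\rho_k\le K\le\sqrt{V_\gamma}$. ∎

### C.5 Regret Analysis

*Proof of Theorem 3.1.* The conclusions of Lemmas C.3, C.5 and C.6, the last for all $\gamma\in\mathcal L$, hold together except with probability at most
$$\big(3+(L+2)(L+4)\big)e^{-\iota}\le(L+4)^2e^{-\iota}\le\delta.$$
Assume that they hold. Since $\mathbf a_k^*$ is a rival, $\mathrm{gap}_k=4\rho_k\gamma_k^*$. The rounds with $\gamma_k^*<2^{1-L}$ therefore contribute at most $8$ in total.

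For any other round, take the largest $\gamma\in\mathcal L$ with $2\gamma\le\gamma_k^*$. Then $k\in\Psi(E_\gamma)$ by (C.4). If $\gamma=1$, Lemma C.5 gives $\mathrm{gap}_k\le3\beta\gamma\rho_k$. If $\gamma<1$, then $\gamma_k^*<4\gamma$, so $\mathrm{gap}_k\le16\gamma\rho_k\le3\beta\gamma\rho_k$ as well. By Lemma C.6,
$$\mathrm{Regret}(K)\le8+9\beta\bar d\sum_{\gamma\in\mathcal L}\gamma\sqrt{V_\gamma}\le8+9\beta\bar d\Big(46\sqrt{\Lambda_{\rm sub}}+6(L+1)\beta\sqrt\Gamma\Big).\qquad∎$$

*Proof of Proposition 3.3.* The weights are $\mathcal F_k$-measurable, and Lemma C.1 gives $\sum_k\lambda_k^2\sigma_k^2\le\sum_k\lambda_k\rho_k/\bar d\le1$. This is the only property for which Lemmas C.3–C.5 used the gates. Hence, with probability at least $1-\delta$, we have $\mathrm{gap}_k\le3\beta\rho_k$ for all $k$.

If $\lambda_k<1$, then $\rho_k^2=\bar d\sigma_k^2\lambda_k\rho_k$. So in every round,
$$\rho_k\le\lambda_k\rho_k+\sigma_k\sqrt{\bar d\lambda_k\rho_k}.$$
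Sum this over the suboptimal rounds. By the Cauchy–Schwarz inequality and Lemma C.1, the sum is at most $\bar d+\bar d\sqrt{\Lambda_{\rm sub}}$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** Let $Z_k$ be $\mathcal F_{k+1}$-measurable. Each of the following holds with probability at least $1-e^{-\iota}$, simultaneously for all partial sums.

- (a) If $Z_k\in[0,4]$, then $\sum\mathbb E_kZ_k\le2\sum Z_k+8\iota$.
- (b) If $Z_k\in[0,4]$, then $\sum Z_k\le2\sum\mathbb E_kZ_k+4\iota$.
- (c) If $|Z_k|\le2$ and $\mathbb E_kZ_k=0$, then $\sum Z_k\le\frac12\sum\mathbb E_kZ_k^2+2\iota$.

*Proof.* We have $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$. Hence, in the three cases respectively, the exponentials of
$$\sum\Big(\frac{\mathbb E_kZ_k}8-\frac{Z_k}4\Big),\qquad\sum\Big(\frac{Z_k}4-\frac{\mathbb E_kZ_k}2\Big),\qquad\sum\Big(\frac{Z_k}2-\frac{\mathbb E_kZ_k^2}4\Big)$$
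are supermartingales starting at $1$. By Ville's inequality, each exceeds $e^\iota$ at some time with probability at most $e^{-\iota}$. ∎
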